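\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}

\title{The dominance relations of computable simple games\\ with a given Nakamura number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dominance relation of a simple game with Nakamura number $k$ has no cycle shorter than $k$. We ask whether a single such game can generate every finite relation that this leaves possible. For each $k\ge3$ some game can, but a computable game can if and only if $k=3$. More generally, a class of these relations is generated by a computable game with Nakamura number at least $k$ exactly when its members are contained in dominance relations of one finite game with Nakamura number at least $k-1$. For fixed $k$, $O(m)$ players suffice to generate all the relations on $m$ alternatives. This is optimal for $k\ge6$, whereas the known order for $k=3$ is $m/\log m$. For $k\ge8$, even each winning coalition must have $\Omega(m)$ members. Finally, under a computable game with Nakamura number at least four, every finite agenda has a nonempty subset of bounded size with no common dominator.

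\emph{Journal of Economic Literature} Classifications: C71, C69, D71.
\end{abstract}

\section{Introduction}

The \emph{Nakamura number} of a simple game is the least number of winning coalitions with no common member. Say that one alternative \emph{dominates} another if all members of some winning coalition prefer it. By the theorem of \citet{nakamura79}, the Nakamura number is the length of the shortest cycle that the dominance relation can contain.

\citet{km08b} determine the Nakamura numbers available to each type of \emph{computable} game with countably many players. Among nonweak games, only proper, nonstrong ones can have a number above three. They also find that, dictatorships aside, finite and infinite games of the same type attain the same numbers.

That classification concerns the shortest cycle. In this paper we ask how far it extends to the dominance relation as a whole. Call a game with Nakamura number $k$ \emph{universal for $m$ alternatives} if, as the profile varies, it generates every relation on $m$ alternatives with no cycle shorter than $k$. For such a game, Nakamura's restriction cannot be improved at all. Do universal games exist? How many players do they need? Can one computable game be universal for all $m$?

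Table~\ref{summary} gives the answers (Theorems \ref{sizes} and~\ref{separate}).

\begin{table}[ht]
\caption{Universal Games with Nakamura Number $k$}\label{summary}
\begin{center}
\begin{tabular}{cccc}\hline\hline
$k$ & Fewest & Smallest winning & One computable\\
 & players & coalition & game for all $m$\\ \hline
$3$ & $\Theta(m/\log m)$ & $2$ & yes\\
$4$ & $*$ & $\Theta(m/\log m)$ & no\\
$5$ & $*$ & $*$ & no\\
$6,7$ & $\Theta(m)$ & $*$ & no\\
$\ge8$ & $\Theta(m)$ & $\Theta(m)$ & no\\ \hline
\end{tabular}

\medskip
\parbox{105mm}{\footnotesize Here $k$ is fixed and the number $m$ of alternatives grows. For the entries $*$ we prove $\Omega(m/\log m)$ and $O(m)$, and the exact order remains open. The number of players for $k=3$ is classical.}
\end{center}
\end{table}

We draw three conclusions.

First, \emph{universal games exist for every Nakamura number $k\ge3$, and for $k\ge6$ the number of players required is linear in $m$}. The logarithmic saving available to majority rule is lost. Counting profiles cannot show this, since one ranking carries about $m\log m$ bits. Our proof uses the intersection property of winning coalitions to reduce the relevant information to $O(m)$ bits per player.

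Second, \emph{infinite computable games gain exactly one unit of the Nakamura number over finite games}. Take any class of finite relations with no cycle shorter than $k$. A computable game with number at least $k$ generates the class if and only if its members are contained in dominance relations of one finite game with number at least $k-1$ (Theorem~\ref{char}). For no $k\ge3$ can $k-1$ be replaced by $k$. Thus the agreement between finite and infinite games found by Kumabe and Mihara does not extend from shortest cycles to whole relations.

Third, \emph{a computable game that avoids cycles on three alternatives retains some rationality on all finite agendas}. There is always a nonempty set of boundedly many alternatives with no common dominator. If the Nakamura number is at least $k\ge4$ and some winning coalition has $t$ members, the best bound is $t^{\Theta(1/k)}$ for large $t$ (Theorem~\ref{short}). No bound holds in general if we drop computability or allow Nakamura number three.

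\bigskip

We close the Introduction with the related literature.

The case of majority rule is classical. \citet{mcgarvey53} shows that it generates every asymmetric relation if there are enough voters. \citet{stearns59} and \citet{erdos-m64} show that the number needed is $\Theta(m/\log m)$; see \citet{bachmeier19} for later work. \citet{kalai04} extends McGarvey's theorem to monotonic, proper, strong games in which every player has sufficiently little power. All these games have Nakamura number three. \citet{freixas-k19} bound the Nakamura numbers of finite games, but we know of no earlier universality theorem for $k\ge4$. The obvious candidates, the quota rules, fail for large $m$.\footnote{A quota rule with Nakamura number at least four requires more than two thirds of the votes. Hence some linear order agrees with more than two thirds of the arcs of any nonempty relation it generates. Take a graph with $m^{1+\delta}$ edges and no cycle shorter than $k$, and orient it at random. By the Chernoff bound and a union bound over the $m!$ orders, with high probability no such order exists.}

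Bounded dominating sets for finitely many voters are due to \citet{alon06} and \citet{palvolgyi-g14}. \citet{anbalagan15} show that the absence of short cycles alone gives no such bound. Our third conclusion builds on these results. It adds the dependence on the Nakamura number and the role of computability.

\section{Framework}

\subsection{Simple games}

We use the setting of \citet{km08b}. The set of players is $N=\{0,1,2,\dots\}$, and a \textbf{coalition} is a recursive subset of $N$. A \textbf{game} is a family $\omega$ of coalitions, called \textbf{winning}. We always assume $\omega\ne\emptyset$ and $\emptyset\notin\omega$.

A game is \textbf{monotonic} if every coalition that includes a winning one wins. It is \textbf{proper} if $S$ and $S^c$ never both win, and \textbf{strong} if they never both lose. It is \textbf{weak} if some player belongs to all winning coalitions.

A coalition $T$ is a \textbf{carrier} if $S\in\omega\iff S\cap T\in\omega$ for all coalitions $S$. A game with a finite carrier $T$ is \textbf{finite}. We then call it a game \textbf{on $T$} and ignore the other players. Players are sometimes named by tuples, coded recursively as integers.

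The \textbf{Nakamura number} $\nu(\omega)$ is the least size of a family of winning coalitions with empty intersection, and is $+\infty$ for a weak game. Thus $\nu(\omega)\ge k$ means that any $k-1$ winning coalitions, with repetitions allowed, have a common member.

\subsection{Dominance relations}

A \textbf{relation} $D$ is a set of ordered pairs of distinct elements of a finite nonempty set $X$ of alternatives. We call its pairs \textbf{arcs} and write $x\to y$. Its \textbf{girth} is the length of a shortest directed cycle, or $+\infty$ if there is none. A \textbf{homomorphism} between relations is a map of alternatives that sends arcs to arcs.

A \textbf{profile} gives each player $i$ an acyclic relation $\succ_i$ on $X$, in such a way that every set
\[
S_{xy}=\{i: x\succ_i y\}
\]
is a coalition. It is \textbf{linear} if every $\succ_i$ is a linear order. The \textbf{dominance relation} consists of the pairs $(x,y)$ for which $S_{xy}$ includes a winning coalition.

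\begin{definition}
A game \textbf{generates} $D$ if $D$ equals its dominance relation at some linear profile. It \textbf{supports} $D$ if $D$ is contained in its dominance relation at some profile. It generates or supports a class $\D$ of relations if it does so for each member.
\end{definition}

Our universal games generate, while our lower bounds assume only support. Hence the results do not depend on whether individual preferences are required to be linear.

For $m\ge k\ge3$, consider the games with Nakamura number $k$ that generate every relation of girth at least $k$ on $m$ alternatives. Let $n(m,k)$ be the least size of a carrier of such a game. Let $t(m,k)$ be the least size of a winning coalition in such a game. Clearly $t(m,k)\le n(m,k)$. Constants in asymptotic notation may depend on $k$, except in the exponent $\Theta(1/k)$ above.

\subsection{The computability notion}

A game is \textbf{computable} if an algorithm, given any program for the characteristic function of a coalition, decides whether the coalition wins. The algorithm need not halt on other inputs. Finite games are computable. We need the following consequence of \citet[Proposition~3]{km08a}.

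\begin{prop}[\citealp{km08a}]\label{finitewin}
In a computable game, every winning coalition includes a finite winning coalition.
\end{prop}

\section{Preliminary Results}

This section collects four elementary lemmas and two known results.

\begin{lemma}\label{basic}
Suppose $\omega$ supports $D$. Then \textup{(i)} it does so at a linear profile; \textup{(ii)} every cycle of $D$ has length at least $\nu(\omega)$; \textup{(iii)} $\omega$ supports every relation that has a homomorphism to $D$.
\end{lemma}

\begin{proof}
(i) Fix a linear extension of each acyclic relation on $X$, and replace each preference by its extension. The new sets $S_{xy}$ include the old ones and are finite Boolean combinations of them.

(ii) Choose a winning coalition inside $S_{xy}$ for each arc of the cycle. A common member would have a cyclic preference.

(iii) Given a homomorphism $h$, let $i$ prefer $x$ to $y$ when $h(x)\succ_i h(y)$. This preference is acyclic.
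\end{proof}

By (ii), a game with $\nu\ge k$ that supports a cycle of length $k$ has $\nu=k$.

\begin{lemma}\label{trace}
Suppose $\nu(\omega)\ge k\ge3$ and $T\in\omega$ is finite. There is a monotonic game $\gamma$ on $T$ with $\nu(\gamma)\ge k-1$ whose dominance relation contains that of $\omega$ at every profile.
\end{lemma}

\begin{proof}
Let a subset of $T$ win if it includes $W\cap T$ for some $W\in\omega$. Any $k-2$ members of $\omega$ have a common member in $T$, since $T$ also wins.
\end{proof}

A monotonic game $\gamma$ on a finite set $T$ supports $D$ \textbf{without unanimity} if, at some linear profile on $T$, we have $S_{xy}\in\gamma$ for every arc of $D$ and $S_{xy}\ne T$ for every pair.

\begin{lemma}\label{pad}
If a game on $t$ players supports $\D$, then some monotonic game on $t+2$ players with the same Nakamura number supports $\D$ without unanimity.
\end{lemma}

\begin{proof}
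Add two players, and let a coalition win if it includes an old winning coalition. Use Lemma~\ref{basic}(i), and give the new players opposite linear orders.
\end{proof}

\begin{lemma}\label{tie}
A monotonic game $\omega$ with $\nu(\omega)\ge3$ is contained in a monotonic, proper, strong game $\omega^*$. We can take $\omega^*$ computable if $\omega$ is, and on $T$ if $\omega$ is on $T$.
\end{lemma}

\begin{proof}
Fix a player $i$ in the carrier. Let $S\in\omega^*$ if $S\in\omega$, or if $i\in S$ and $S^c\notin\omega$. Both conditions are monotonic, and exactly one of $S$ and $S^c$ belongs to $\omega^*$.
\end{proof}

\begin{prop}[\citealp{erdos-m64}]\label{EM}
Strict majority rule with a suitable number $O(m/\log m)$ of voters generates every asymmetric relation on $m$ alternatives.\footnote{To use the same number of voters for all relations, double each profile and add pairs of opposite orders.}
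\end{prop}

The next result is proved by \citet[Section~2]{palvolgyi-g14}, following the argument of \citet{alon06} for majority rule.

\begin{prop}[\citealp{palvolgyi-g14}]\label{PG}
Let $t$ linear orders on a finite set $X$ be given. Consider a tournament on $X$ in which whether $x\to y$ depends only on which orders rank $x$ above $y$. There is a set $Y$ of $O(t\log 2t)$ alternatives such that every alternative outside $Y$ receives an arc from a member of $Y$.
\end{prop}

\section{The Main Results}

\subsection{Universal games with few players}

We first build a game for a single relation. The lemma is an application of the scrambling families of orders of \citet{spencer71}.

\begin{lemma}\label{scramble}
Let $k\ge3$. A nonempty relation $U$ of girth at least $k$ on $u$ alternatives is generated by a monotonic game on $O(\log u)$ players with Nakamura number at least $k$.
\end{lemma}

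\begin{proof}
Give $n$ players independent, uniformly random linear orders. An acyclic set of at most $k$ ordered pairs involves at most $2k$ alternatives. So a given player's order contains it with probability at least $1/(2k)!$. There are at most $u^{2k}$ nonempty such sets. If $n>2k(2k)!\ln u$, we can therefore fix orders so that each such set is contained in one of them.

Let a coalition win if it includes $S_{xy}$ for some arc $x\to y$ of $U$. Any $k-1$ arcs form an acyclic set, so $\nu\ge k$. Now let $(x',y')$ be a pair of distinct alternatives that is not an arc. For every arc $(x,y)$, the set $\{(x,y),(y',x')\}$ is acyclic, so some player lies in $S_{xy}\setminus S_{x'y'}$. Hence $S_{x'y'}$ loses.
\end{proof}

To serve all relations at once, we embed them in one relation of exponential size.

\begin{prop}\label{eta}
Let $k\ge3$ and $m\ge2$. There is a monotonic game $\eta_m$ on $O(m)$ players, with $\nu(\eta_m)\ge k$, that generates every relation of girth at least $k$ on at most $m$ alternatives.
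\end{prop}

\begin{proof}
Write $[m]=\{1,\dots,m\}$. The alternatives of $U$ are the pairs $(x,f)$ with $x\in[m]$, $f\colon[m]\to\{0,\dots,k-1\}$, and $f(x)=0$. Put $(x,f)\to(y,g)$ if
\[
g(x)=1,\qquad f(y)=k-1,\qquad g(a)\le f(a)+1\ \text{ for all } a.
\]
Consider a cycle $(x_0,f_0)\to\dots\to(x_{j-1},f_{j-1})\to(x_0,f_0)$. The third condition gives $f_{j-1}(x_0)\le j-1$, and the last arc gives $f_{j-1}(x_0)=k-1$. So $U$ has girth at least $k$.

Let $D$ have girth at least $k$ on $[m]$, after adding isolated alternatives if necessary. Let $f_x(a)$ be the minimum of $k-1$ and the length of a shortest path in $D$ from $a$ to $x$. If $x\to y$ in $D$, then $(x,f_x)\to(y,f_y)$; the second condition holds by the girth of $D$. Conversely, $f_y(x)=1$ implies $x\to y$, since $k-1\ge2$. Thus $D$ is isomorphic to the restriction of $U$ to the alternatives $(x,f_x)$.

There are at most $mk^m$ alternatives in $U$. Apply Lemma~\ref{scramble} to $U$, and restrict the profile to these alternatives.
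\end{proof}

The next lemma reverses Lemma~\ref{trace} when the number of alternatives is bounded. It adjoins one winning coalition to a product of games in the sense of \citet{km08b}.

\begin{lemma}\label{smallwin}
Let $k\ge3$, and let $\D$ consist of relations of girth at least $k$ on at most $m$ alternatives. Suppose a monotonic game $\gamma$ on a finite set $T$, with $\nu(\gamma)\ge k-1$, supports $\D$ without unanimity. Then some finite monotonic game with Nakamura number at least $k$ generates $\D$ and has $T$ as a winning coalition.
\end{lemma}

\begin{proof}
Place $\eta_m$ on a set $C$ disjoint from $T$. Let $S$ win if $T\subseteq S$, or if $S\cap T\in\gamma$ and $S\cap C\in\eta_m$.

Take $k-1$ winning coalitions. If all satisfy the second condition, they meet in $C$. Otherwise one of them includes $T$, and the other $k-2$ meet in $T$.

Given $D\in\D$, use on $T$ a profile supporting $D$ without unanimity, and on $C$ a profile generating $D$. No $S_{xy}$ satisfies the first condition. The second holds exactly for the arcs of $D$.
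\end{proof}

\subsection{Lower bounds}

Fix $j\ge2$ and $s\ge1$. Take alternatives $z_1,\dots,z_s$, and $s$ disjoint directed paths with $j-1$ further alternatives each. Path $b$ runs from $u_b$ to $v_b$ and has $j-2$ arcs, so $u_b=v_b$ if $j=2$. For each $s\times s$ matrix $E$ of zeros and ones, let $H_E$ consist of these paths and, for all $a,b$, the arc
\[
z_a\to u_b\ \text{ if } E(a,b)=1,\qquad v_b\to z_a\ \text{ if } E(a,b)=0.
\]
There are $js$ alternatives.\footnote{This is a directed variant of a standard construction of many maximal triangle-free graphs; see \citet{balogh-p14}.}

A cycle of $H_E$ alternates between alternatives $z_a$ and whole paths, so its length is a multiple of $j$. A cycle of length $j$ would use both arcs associated with one entry. Hence \emph{$H_E$ has girth at least $2j$}. It also has a homomorphism to the cycle of length $j$: identify all the $z_a$, and identify all the paths.

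The first bound is a counting argument in the manner of \citet{stearns59}.

\begin{lemma}\label{count}
If a game on $n$ players with Nakamura number at least $j+1$ supports every $H_E$, then $n\ge s/(j\log_2(js))$.
\end{lemma}

\begin{proof}
If $E\ne E'$, then $H_E\cup H_{E'}$ has a cycle of length $j$. By Lemma~\ref{basic}, the $2^{s^2}$ relations therefore require distinct linear profiles. So $2^{s^2}\le((js)!)^n\le(js)^{jsn}$.
\end{proof}

If two more coalitions are required to intersect, the logarithm disappears.

\begin{lemma}\label{linear}
If a game on $n$ players with Nakamura number at least $j+3$ supports every $H_E$, then $n>s/(40j)-1$.
\end{lemma}

\begin{proof}
Put $M=js$, and suppose $n\le s/(40j)-1$. Then $s\ge2$ and
\begin{equation}\label{budget}
5Mn\le s^2/8-3.
\end{equation}
For each $E$, fix a linear profile supporting $H_E$, which we call profile $E$. Let $L=\lceil\log_2M\rceil$. Write the rank of each alternative in each player's order as a binary string of length $L$, with better alternatives receiving lexicographically larger strings.

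\emph{Step 1: short records.}
Fix an alternative $w$. The \emph{$w$-record} of $E$ lists the following for each player in profile $E$:
\begin{itemize}
\item the string of $w$;
\item for each $x\ne w$, the first position $d(x)$ at which the strings of $x$ and $w$ differ.
\end{itemize}
The record determines the first $d(x)$ bits of the string of $x$.

For a given player, at most $2^{L-d}$ alternatives have $d(x)=d$. Hence $\sum_xd(x)<2^{L+1}<4M$. List the alternatives in a fixed order. The sequence of positive integers $d(x)$ is determined by its set of partial sums, a subset of $\{1,\dots,4M\}$. So each player contributes at most $2M\cdot2^{4M}\le2^{5M}$ possibilities, and there are at most $2^{5Mn}$ different $w$-records.

\emph{Step 2: records leave most entries undetermined.}
Call an entry \emph{$w$-frozen at $E$} if it has the same value in all matrices that share the $w$-record of $E$. A record with at least $s^2/8$ frozen entries belongs to at most $2^{s^2-s^2/8}$ matrices. By \eqref{budget}, at most one eighth of all matrices have such a record.

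Choose independently and uniformly a matrix $E$, an ordered pair $(a,a')$ of distinct rows, and a column $b$. Given $E$ and $a'$, the entry $(a,b)$ is uniform over $s(s-1)\ge s^2/2$ entries. So it is $z_{a'}$-frozen at $E$ with probability at most $1/8+1/4=3/8$. By symmetry, $(a',b)$ is $z_a$-frozen with probability at most $3/8$. Fix a choice for which neither event occurs.

Write $z=z_a$, $w=z_{a'}$, $u=u_b$, and $v=v_b$. There is a matrix $E'$ that has the $w$-record of $E$ and differs from $E$ at $(a,b)$. There is also a matrix $E''$ that has the $z$-record of $E$ and differs from $E$ at $(a',b)$.

\emph{Step 3: a contradiction.}
Consider the following $j+2$ arcs:
\begin{itemize}
\item the $j-2$ arcs of path $b$, taken in $H_E$;
\item $z\to u$ and $v\to z$, one of which lies in $H_E$ and the other in $H_{E'}$;
\item $w\to u$ and $v\to w$, one of which lies in $H_E$ and the other in $H_{E''}$.
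\end{itemize}
A winning coalition agrees with each arc in the corresponding profile. Since $\nu\ge j+3$, some player $i$ belongs to all these coalitions.

Let $d$ be the first position at which $i$'s strings for $z,w,u,v$ in profile $E$ are not all equal. Write $\bar z,\bar w,\bar u,\bar v$ for their first $d$ bits. None of the four strings differs from that of $w$ before position $d$, so the $w$-record determines all four prefixes. The same is true of the $z$-record. Thus the four prefixes are the same in profiles $E$, $E'$, and $E''$.

Preference for one alternative over another implies a weak inequality between their prefixes. The chosen arcs therefore give
\[
\bar z\ge\bar u\ge\bar v\ge\bar z
\qquad\text{and}\qquad
\bar w\ge\bar u\ge\bar v\ge\bar w.
\]
All four prefixes are equal, contrary to the choice of $d$.
\end{proof}

\begin{theorem}\label{sizes}
Fix $k\ge3$, and let $m\ge k$ grow.
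\begin{enumerate}
\item[\textup{(i)}] $n(m,k)$ is $\Omega(m/\log m)$ and $O(m)$. It is $\Theta(m/\log m)$ for $k=3$ and $\Theta(m)$ for $k\ge6$.
\item[\textup{(ii)}] $t(m,3)=2$. For $k\ge4$, $t(m,k)$ is $\Omega(m/\log m)$ and $O(m)$. It is $\Theta(m/\log m)$ for $k=4$ and $\Theta(m)$ for $k\ge8$.
\end{enumerate}
The lower bounds hold for every game with Nakamura number at least $k$ that supports all relations of girth at least $k$ on $m$ alternatives.
\end{theorem}

\begin{proof}
Proposition~\ref{eta} gives the bounds $O(m)$, and Proposition~\ref{EM} gives $n(m,3)=O(m/\log m)$.

Majority rule has Nakamura number at least three. So Proposition~\ref{EM} and Lemmas \ref{pad} and~\ref{smallwin} give $t(m,4)=O(m/\log m)$.

The game on two players in which every nonempty coalition wins has Nakamura number two. With opposite orders, it supports every relation without unanimity. Lemma~\ref{smallwin} gives $t(m,3)\le2$. Equality holds because a game with $\nu\ge3$ and a winning singleton is weak.

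For the lower bounds, take $j=\lceil k/2\rceil$ and $s=\lfloor m/j\rfloor$. Every $H_E$ has girth at least $k$ and at most $m$ alternatives, so the game supports it. For (i), apply Lemma~\ref{count}, since $k\ge j+1$. Apply Lemma~\ref{linear} when $k\ge j+3$, that is, when $k\ge6$.

For (ii), let $T$ be any finite winning coalition. Lemma~\ref{trace} gives a game on $T$ with Nakamura number at least $k-1$ that supports every $H_E$. Lemma~\ref{count} applies to it when $k\ge4$, and Lemma~\ref{linear} when $k\ge8$.
\end{proof}

\subsection{One game for all numbers of alternatives}

We now place no bound on the sizes of the relations.

\begin{theorem}\label{char}
Let $k\ge3$, and let $\D$ be any class of finite relations of girth at least $k$. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] Some computable game with Nakamura number at least $k$ supports $\D$.
\item[\textup{(b)}] Some finite game with Nakamura number at least $k-1$ supports $\D$.
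\item[\textup{(c)}] Some computable monotonic game with Nakamura number at least $k$ generates $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{finitewin} and Lemma~\ref{trace} show that (a) implies (b). Appendix~\ref{app} shows that (b) implies (c). Clearly (c) implies (a).
\end{proof}

\begin{theorem}\label{separate}
Let $k\ge3$.
\begin{enumerate}
\item[\textup{(i)}] Some monotonic game with Nakamura number $k$ generates every finite relation of girth at least $k$.
\item[\textup{(ii)}] A computable game with Nakamura number $k$ can do so if and only if $k=3$. Moreover, one computable, monotonic, proper, strong game generates every finite tournament.
\item[\textup{(iii)}] Some computable monotonic game with Nakamura number $k$ generates a class that no finite game with Nakamura number at least $k$ supports.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\eta_m$ be on $C_m$. Take as players the sequences $p=(p_m)_{m\ge2}$ with $p_m\in C_m$ and with $p_m=\min C_m$ for all but finitely many $m$. Let a coalition win if it includes $\{p:p_m\in W\}$ for some $m$ and some $W\in\eta_m$. Any $k-1$ of these sets have a common member, chosen coordinate by coordinate.

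Given $D$, take a linear profile at which some $\eta_m$ generates it, with coalitions $P_{xy}\subseteq C_m$. Give player $p$ the order of $p_m$, so that $S_{xy}=\{p:p_m\in P_{xy}\}$. This set wins if $P_{xy}\in\eta_m$. Conversely, suppose it includes $\{p:p_{m'}\in W\}$ with $W\in\eta_{m'}$. Then $P_{xy}\supseteq W$ if $m'=m$, and $P_{xy}=C_m$ otherwise. In both cases $P_{xy}\in\eta_m$.

(ii) For $k=3$, the two-player game in the proof of Theorem~\ref{sizes} satisfies condition (b) of Theorem~\ref{char} for the whole class. Apply Lemma~\ref{tie} to the resulting computable game. The dominance relations of the extension are asymmetric, so any that contains a tournament equals it.

For $k\ge4$, Theorem~\ref{sizes}(ii) shows that a game as in (i), monotonic or not, has no finite winning coalition. By Proposition~\ref{finitewin}, it is not computable.

(iii) Let $\D$ consist of the cycle of length $k$ and all $H_E$ with $j=k-1$ and $s$ arbitrary. These have girth at least $k$. Let $\gamma$ be the game on $k-1$ players in which a coalition wins if it omits at most one player. Then $\nu(\gamma)=k-1$.

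The game $\gamma$ supports any cycle of length at least $k-1$: give player $i$ all arcs except the $i$th. By Lemma~\ref{basic}(iii), it supports $\D$. Theorem~\ref{char} gives the computable game. Lemma~\ref{count}, with $s\to\infty$, excludes every finite game with Nakamura number at least $k$.
\end{proof}

\subsection{Shortlists}

We next describe a natural restriction that computability imposes beyond Nakamura's.

A \textbf{shortlist} for a relation is a nonempty set $Y$ of alternatives such that no alternative has an arc to every member of $Y$. Thus $\{x\}$ is a shortlist for a dominance relation exactly when $x$ is in the core. A shortlist for a relation is also one for every relation on $X$ contained in it.

Consider the games with Nakamura number at least $k$ that have a winning coalition of at most $t$ players. Let $\lambda(t,k)$ be the least number such that every dominance relation of every such game has a shortlist of at most that size.

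For the lower bound we need relations of large girth with no small shortlist. Their existence is due to \citet{anbalagan15}. We use an explicit version whose size we can control.\footnote{Choosing a name that avoids the names stored by others is a device from bounded labeling schemes in distributed computing; see \citet{alon15}.}

Fix $k\ge4$ and $q\ge2$. For $1\le d\le k-2$, the alternatives of $Q_d$ are the tuples $x=(A_0(x),\dots,A_d(x))$ of subsets of $\{1,\dots,q^k\}$ with $|A_0(x)|=1$ and $|A_r(x)|\le q^r$. Put $y\to x$ if
\[
A_r(x)\subseteq A_{r+1}(y)\ \text{ for } r<d,
\qquad
A_0(y)\cap A_r(x)=\emptyset\ \text{ for } r\le d.
\]

\begin{lemma}\label{Q}
The relation $Q_d$ has girth at least $d+2$ and no shortlist of size at most $q$.
\end{lemma}

\begin{proof}
Suppose $y\to x$ lies on a cycle of length $r+1\le d+1$. The path from $x$ back to $y$ gives $A_0(y)\subseteq A_r(x)$, contrary to the second condition.

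Given a nonempty set $Y$ of at most $q$ alternatives, put $A_{r+1}(y)=\bigcup_{x\in Y}A_r(x)$ for $r<d$. The members of $Y$ use at most $q+q^2+\dots+q^{d+1}<q^k$ numbers. Let $A_0(y)$ consist of an unused one. Then $y\to x$ for every $x\in Y$.
\end{proof}

\begin{theorem}\label{short}
For fixed $k\ge4$ and $t\to\infty$,
\[
\Omega\bigl((t/\log t)^{1/(k-3)}\bigr)\le\lambda(t,k)\le O\bigl((t\log t)^{1/(\lfloor k/2\rfloor-1)}\bigr).
\]
In particular, the dominance relations of any computable game with Nakamura number at least four have shortlists of size bounded independently of the finite agenda and the profile.
\end{theorem}

\begin{proof}
For the upper bound, put $h=\lfloor k/2\rfloor-1$. By Lemmas \ref{basic}(i) and~\ref{trace}, it suffices to consider a linear profile and a monotonic game $\gamma$ on at most $t$ players in which any $2h$ winning coalitions meet. Let a coalition belong to $\gamma'$ if it includes an intersection of $h$ members of $\gamma$. Then $\nu(\gamma')\ge3$. By Lemma~\ref{tie}, the dominance relation of $\gamma'$ is contained in a tournament of the kind in Proposition~\ref{PG}. The set given there is a shortlist for $\gamma'$ of size $O(t\log t)$.

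Suppose that, under $\gamma$, every nonempty set of at most $q$ alternatives has a common dominator. Take any nonempty set of at most $q^h$ alternatives. Split it into at most $q^{h-1}$ groups of size at most $q$, and replace each group by a common dominator. After $h$ such steps, we obtain an alternative with a walk of $h$ arcs to each original member. Individual preferences are transitive, so this alternative dominates each member under $\gamma'$. Hence $q^h=O(t\log t)$.

For the lower bound, note that deleting the last component is a homomorphism from $Q_{k-2}$ to $Q_{k-3}$. The latter relation has girth at least $k-1$, and the logarithm of its number of alternatives is $O(q^{k-3}\log q)$. By Lemmas \ref{scramble} and \ref{basic}(iii), a game on $O(q^{k-3}\log q)$ players with Nakamura number at least $k-1$ supports $Q_{k-2}$.

Since $Q_{k-2}$ has girth at least $k$, Lemmas \ref{pad} and~\ref{smallwin} give a finite game with Nakamura number at least $k$ that generates it and has a winning coalition of size $O(q^{k-3}\log q)$. This size is at most $t$ for some $q=\Omega((t/\log t)^{1/(k-3)})$, and Lemma~\ref{Q} gives $\lambda(t,k)>q$.

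The last assertion follows from Proposition~\ref{finitewin}.
\end{proof}

\begin{remark}
Neither hypothesis of the last assertion can be dropped. By Lemma~\ref{Q}, shortlists are unbounded for the games in Theorem~\ref{separate}(i) and for the computable games in Theorem~\ref{separate}(ii). The two exponents in Theorem~\ref{short} agree for $k=4$. We have not determined the exact exponent for $k\ge5$.
\end{remark}

\appendix

\section{A Computable Game That Gains One Unit}\label{app}

We prove that (b) implies (c) in Theorem~\ref{char}. By Lemma~\ref{pad}, there is a monotonic game $\gamma$ on a finite set $T$, with $\nu(\gamma)\ge k-1$, that supports $\D$ without unanimity.

The idea is to let a coalition spell out an address, one bit at a time. The address selects one of the games $\eta_m$. Coalitions that spell different addresses must meet where the addresses part.

\medskip

\textbf{Addresses.} Let $\varphi_e$ be the $e$th partial recursive function. Let $K$ be the set of binary strings $\sigma$ such that, for no $e<|\sigma|$, $\varphi_e(e)$ halts within $|\sigma|$ steps with value $\sigma(e)$. This is Kleene's tree \citep[see][]{odifreddi92}; \citet[Appendix~A]{km08b} use a similar diagonalization.

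The set $K$ is recursive, is closed under initial segments, and has strings of every length. Every recursive infinite binary sequence has an initial segment outside $K$, as one sees by taking $e$ to be its index. Call $\tau\notin K$ an \textbf{exit} if all its proper initial segments are in $K$. There are arbitrarily long exits, since $\sigma000\cdots$ leaves $K$ for every $\sigma\in K$.

\medskip

\textbf{Players.} The players form disjoint finite blocks
\[
B_\ell=\{\ell\}\times T\times T\quad(\ell\ge0),\qquad C_m\quad(m\ge2),
\]
where $C_m$ carries $\eta_m$. A finite monotonic game with $\nu\ge k$ and the generating property of Proposition~\ref{eta} can be found from $m$ by exhaustive search. So the blocks and their games can be chosen effectively, and their union can be identified recursively with $N$.

A coalition \textbf{admits $0$ at level $\ell$} if it includes $\{\ell\}\times W\times T$ for some $W\in\gamma$. It \textbf{admits $1$ at level $\ell$} if it includes $\{\ell\}\times T\times W$ for some $W\in\gamma$.

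\medskip

\textbf{The game.} To decide whether $S\in\omega$, start with the empty string $\sigma$. While $\sigma\in K$, inspect level $|\sigma|$:
\begin{itemize}
\item if $S$ admits both bits, stop and declare it winning;
\item if it admits neither, stop and declare it losing;
\item if it admits exactly one, append that bit to $\sigma$.
\end{itemize}
On reaching an exit $\tau$, put $m=|\tau|+1$, and declare $S$ winning if and only if $S\cap C_m\in\eta_m$.

\begin{claim}
The family $\omega$ is a computable monotonic game.
\end{claim}

\begin{proof}
The procedure is effective given a program for $S$. If it ran forever, it would compute an infinite sequence with all its initial segments in $K$. So it halts on every coalition. Also $B_0$ wins and $\emptyset$ loses.

Suppose $S$ wins and $S'\supseteq S$. Then $S'$ admits every bit that $S$ admits. So $S'$ either wins by admitting both bits at some level, or reaches the same exit as $S$. In the second case it wins by monotonicity of $\eta_m$.
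\end{proof}

\begin{claim}
$\nu(\omega)\ge k$.
\end{claim}

\begin{proof}
Run the procedure on $k-1$ winning coalitions together. If all reach the same exit, they have a common member in the corresponding block $C_m$.

Otherwise, there is a first level $\ell$ at which it is not the case that all admit one and the same bit only. Each admits some bit there, since each wins. As $k-1\ge2$, we can assign each coalition a bit that it admits so that both bits are used. Each bit is then assigned to at most $k-2$ coalitions.

Since $\nu(\gamma)\ge k-1$, the sets $W$ witnessing bit $0$ have a common member $i$. Likewise, those witnessing bit $1$ have a common member $i'$. The player $(\ell,i,i')$ belongs to all $k-1$ coalitions.
\end{proof}

\begin{claim}
The game $\omega$ generates every $D\in\D$.
\end{claim}

\begin{proof}
Let $(\pi_i)_{i\in T}$ be a linear profile at which $\gamma$ supports $D$ without unanimity, with coalitions $P_{xy}\subsetneq T$. Choose an exit $\tau$ such that $m=|\tau|+1$ is at least the number of alternatives.

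For $\ell<|\tau|$, give player $(\ell,i,i')$ the order $\pi_i$ if $\tau(\ell)=0$, and $\pi_{i'}$ if $\tau(\ell)=1$. On $C_m$, use a linear profile at which $\eta_m$ generates $D$. Give all other players one fixed order. Every $S_{xy}$ is finite or cofinite, so this is a linear profile.

If $\tau(\ell)=0$, then $S_{xy}\cap B_\ell=\{\ell\}\times P_{xy}\times T$. This admits $0$ exactly when $P_{xy}\in\gamma$. It never admits $1$, since $P_{xy}\ne T$. The case $\tau(\ell)=1$ is symmetric.

Therefore $S_{xy}$ wins if and only if $P_{xy}\in\gamma$ and $S_{xy}\cap C_m\in\eta_m$. The first condition holds for all arcs of $D$, and the second holds for exactly those arcs.
\end{proof}

\end{document}
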